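# A SHORT PROOF OF CONVERGENCE OF STREKALOVSKY'S GLOBAL SEARCH STRATEGY FOR REVERSE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a direct proof of Strekalovsky's theorem that, under regularity and free descent assumptions, global search with resolving sets and vanishing tolerances generates a minimizing sequence. Like the original proof, ours requires resolving shares bounded away from zero and a local search that does not go uphill beyond its tolerance. We show that neither requirement can be dropped.

## 1. Introduction

A reverse convex constraint can split a feasible set into several pieces and create local solutions whose values are far from optimal. A local method must therefore be combined with a rule for leaving such points, and one has to prove that the combination reaches the optimal value.

Strekalovsky's rule rests on the global optimality conditions of [3]. The constraint is linearized at finitely many points of its level surface, and the linearized problems supply a new starting point for local search. The strategy was tested in [9], and its convergence is the main result of [5], namely Theorem 4.3. Related search schemes are treated in [4, 8, 10], and problems with d.c. constraints in [6, 7]. Tseveendorj [11] studies convergence for a linear program with one quadratic reverse convex constraint, and conditions for approximate optimality are given in [1]. Our comparison of proofs is with [5], which contains the only proof of this theorem known to us. We have not examined the full texts of [4] and [6]–[11].

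The proof in [5] has three parts.

- A sufficient condition for a sequence to be minimizing [5, Theorem 2.10] is proved by projecting onto sublevel sets of the constraint, applying the Karush–Kuhn–Tucker theorem, and using a uniform lower bound on the gradient.
- A lemma on resolving sets [5, Lemma 4.2] is derived from a Lipschitz estimate for the value function of Tuy's dual problem.
- The two results are combined in three cases, according to which iterations succeed.

The aim of this paper is to remove all three. Fix a level above the optimal value. One pair of points, read off from the hypotheses, shows that every late iteration starting above this level lowers the objective by a fixed amount, and convergence follows. Neither the gradient bound nor the Lipschitz estimate is needed.

Several ingredients are borrowed. The move along a segment in Lemma 2.2 occurs in part (2) of the proof of [5, Theorem 2.10], and Lemma 3.2 is essentially [5, (4.23)–(4.24)]. Passing to the surface of the constraint is classical [12], and the closing argument about real sequences is familiar from subgradient methods [2]. The simplification has two sources. We linearize at the starting point of the segment, so nothing has to be projected. We also sort the iterations by objective value, so the definition of a resolving set applies as it stands.

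Two conditions on which the proof in [5] relies are absent from its printed statement. The shares $\Theta_k$ of the resolving sets must stay away from zero, and a local search started on the surface must not go uphill (a vanishing error is harmless). We state both explicitly and show that the assertion is false if either is omitted.

Section 2 gives a lower bound for the optimality gap, and Section 3 describes the strategy. Section 4 contains the convergence proof, followed by the two examples, which the proof does not use.

## 2. Minimizing sequences and the optimality gap

Consider the problem

$$f(x)\downarrow\min,\qquad x\in S,\quad g(x)\ge 0. \tag{P}$$

Throughout, $S\subset\mathbb R^n$ is convex and $g:\mathbb R^n\to\mathbb R$ is convex. On an open set $\Omega$ containing $S$ and $\{x\mid g(x)=0\}$, the function $f$ is continuous and $g$ is differentiable. The feasible set is nonempty, and

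$$f_*:=\inf\{f(x)\mid x\in S,\ g(x)\ge0\}>-\infty .$$

We use the regularity and free descent assumptions of [5].

**(H1)** For each $y\in S$ with $g(y)=0$ there is $h\in S$ with $\langle\nabla g(y),h-y\rangle>0$.

**(FD)** There is $\mu>0$ with the following property. From any $x\in S$ with $g(x)>0$, and for any $\tau>0$, local search yields a $\tau$-critical point $\hat z$ such that

$$\hat z\in S,\qquad g(\hat z)=0,\qquad f(\hat z)\le f(x)-\mu g(x)+\tau .$$

The meaning of "$\tau$-critical" depends on the local method and plays no part in the proof.

*Definition 2.1.* A sequence $\{z^k\}\subset S$ is *minimizing* for (P) if $\liminf g(z^k)\ge0$ and $f(z^k)\to f_*$.

For $z\in S$ with $g(z)=0$, the violation of the global optimality condition is measured by the gap

$$\varphi(z):=\sup_{x,y}\{\langle\nabla g(y),x-y\rangle\mid x\in S,\ f(x)\le f(z),\ g(y)=0\}. \tag{2.1}$$

**LEMMA 2.2.** *Assume (H1) and (FD). For every $a>f_*$ there is $c>0$ such that $\varphi(z)\ge c$ whenever $z\in S$, $g(z)=0$ and $f(z)>a$.*

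*Proof.* Take a feasible point $y$ with $f(y)<a$. We may suppose that $g(y)=0$. Otherwise, replace $y$ by the point given by (FD) with $\tau=\mu g(y)$, whose value is no larger.

Take $h$ from (H1). For small $t\in(0,1]$, the point $x=y+t(h-y)$ lies in $S$ and has $f(x)<a$. The pair $(x,y)$ is then admissible in (2.1) for every $z$ in question, so

$$\varphi(z)\ge c:=t\langle\nabla g(y),h-y\rangle>0. \qquad\square$$

## 3. The global search strategy

Fix positive tolerances $\tau_k,\delta_k$ and a feasible point $x^0$. Iteration $k=0,1,2,\dots$ of the strategy of [5] runs as follows.

*Step 1.* Local search from $x^k$ gives a $\tau_k$-critical point $z^k\in S$ with $g(z^k)=0$ and

$$\zeta_k:=f(z^k)\le f(x^k)-\mu g(x^k)+\tau_k. \tag{3.1}$$

*Step 2.* Select a finite set $\mathcal A_k=\{v^1,\dots,v^{N_k}\}$ on the surface $g=0$.

*Step 3.* For each $i$, let $u^i$ maximize $\langle\nabla g(v^i),x\rangle$ over $\{x\in S\mid f(x)\le\zeta_k\}$ to within $\delta_k$.

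*Step 4.* For each $i$, let $w^i$ maximize $\langle\nabla g(v),u^i-v\rangle$ over $\{v\mid g(v)=0\}$ to within $\delta_k$.

*Step 5.* Compute $\eta_k:=\max_i\langle\nabla g(w^i),u^i-w^i\rangle$, and let $j$ attain the maximum.

*Step 6.* Put $x^{k+1}:=u^j$ if $\eta_k>0$, and $x^{k+1}:=z^k$ if $\eta_k<0$. If $\eta_k=0$, make either choice.

*Remark 3.1.* The freedom at $\eta_k=0$ covers both the strict and the nonstrict version of the strategy. Step 6 in [5] has $w^j$ in place of $u^j$. This is a misprint, since [5, Remark 3.3] and the convergence proof there use $u^j$.

When $g(x^k)>0$, inequality (3.1) is (FD). When $g(x^k)=0$, it says only that local search raises $f$ by at most $\tau_k$, which is true of every descent method. In [5] descent from such points is tacit. It is needed in part (c) of the proof there, which carries the monotonicity of $\zeta_k$ across unsuccessful iterations.

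**LEMMA 3.2.** *Every $x^{k+1}$ is feasible, and*

$$\zeta_{k+1}\le\zeta_k-\mu\max\{\eta_k,0\}+\tau_{k+1}. \tag{3.2}$$

*Proof.* Since $g$ is convex and $g(w^j)=0$, we have $g(u^j)\ge\langle\nabla g(w^j),u^j-w^j\rangle=\eta_k$. Hence Step 6 always gives $x^{k+1}\in S$ with $f(x^{k+1})\le\zeta_k$ and $g(x^{k+1})\ge\max\{\eta_k,0\}$. Now apply (3.1) at iteration $k+1$. $\square$

## 4. Convergence of the strategy

The quality of the set selected in Step 2 is described by the following notion [5, Definition 4.1]. Through $\eta_k$, it also depends on the points found in Steps 3 and 4.

*Definition 4.1.* Let $\Delta_k,\varepsilon_k>0$ and $0<\Theta_k<1$. The set $\mathcal A_k$ is *$(\Delta_k,\delta_k,\varepsilon_k,\Theta_k)$-resolving* if

$$\zeta_k>f_*+\Delta_k\quad\Longrightarrow\quad \eta_k\ge0\ \text{ and }\ \eta_k\ge\Theta_k\varphi(z^k)-\varepsilon_k. \tag{4.1}$$

It is *strictly resolving* if this holds with both inequalities on the right strict. We call $\Theta_k$ the *share*.

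A strictly resolving set is resolving, so one proof serves for both.

**THEOREM 4.2.** *Let (P) satisfy the standing assumptions of Section 2, (H1) and (FD). Let $\{z^k\}$ be generated by Steps 1–6 from any feasible point, with each $\mathcal A_k$ being $(\Delta_k,\delta_k,\varepsilon_k,\Theta_k)$-resolving. Suppose that*

$$\tau_k\downarrow0,\qquad \varepsilon_k\to0,\qquad \Delta_k\to0,\qquad \Theta_k\ge\Theta>0. \tag{4.2}$$

*Then $\{z^k\}$ is minimizing for (P), and each of its cluster points $z$ satisfies $f(z)=f_*$. If $S$ is closed, each cluster point is a global solution of (P).*

*Proof.* Fix $a>f_*$, take $c$ from Lemma 2.2, and put $\gamma=\mu\Theta c/2$. Choose $K$ so that $f_*+\Delta_k<a$ and $\mu\varepsilon_k+\tau_{k+1}\le\gamma$ for all $k\ge K$.

If $k\ge K$ and $\zeta_k>a$, then (4.1) gives $\eta_k\ge\Theta c-\varepsilon_k$. Thus (3.2) yields, for every $k\ge K$,

$$\zeta_{k+1}\le\begin{cases}\zeta_k-\gamma&\text{if }\zeta_k>a,\\ a+\tau_{k+1}&\text{if }\zeta_k\le a.\end{cases} \tag{4.3}$$

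Since $\zeta_k\ge f_*$, the first line cannot apply from some index onward. So $\zeta_m\le a$ for arbitrarily large $m\ge K$. For such an $m$, induction with (4.3) gives $\zeta_k\le a+\tau_m$ for all $k\ge m$. Letting $m\to\infty$, we get $\limsup\zeta_k\le a$. As $a>f_*$ was arbitrary, $\zeta_k\to f_*$. The points $z^k$ are feasible, so the sequence is minimizing.

If $z$ is a cluster point, then $g(z)=0$ by continuity of $g$. Hence $z\in\Omega$, and continuity of $f$ gives $f(z)=f_*$. If $S$ is closed, then also $z\in S$, so $z$ solves (P). $\square$

*Remark 4.3.* Let us check that this contains [5, Theorem 4.3]. The conclusions are the same. The parameter conditions printed in [5, (4.17)] are

$$0<\Theta_k<1,\qquad \varepsilon_k\ge M\Theta_k\Delta_k,\qquad \tau_k,\delta_k,\varepsilon_k\downarrow0, \tag{4.4}$$

where $M>0$. The proof there also uses $\Theta_k\ge\Theta>0$, explicitly in [5, (4.28)] and implicitly when it deduces $\Delta_k\to0$. With this bound, (4.4) gives $\Delta_k\le\varepsilon_k/(M\Theta)\to0$, and so (4.2) holds.

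The hypotheses (HL), (HU) and (HR) of [5] say, respectively, that Step 3 can be carried out, that Step 4 can be carried out, and that resolving sets can be found. They ensure that a run exists, whereas Theorem 4.2 applies to every run. The two remaining hypotheses, [5, (4.15)] and [5, (4.9)], are

$$\inf_{g(y)=0}\|\nabla g(y)\|>0,\qquad \sup\{g(x)\mid x\in S,\ f(x)\le f(z)\}\le M\,(f(z)-f_*). \tag{4.5}$$

We have used neither of them.

It remains to show that the two conditions we have made explicit cannot be omitted. In the examples we use only that a local minimizer counts as $\tau$-critical for every $\tau>0$.

*Example 4.4 (shares tending to zero).* Put $t_k=2^{-k-1}$ for $k\ge0$. Let $F:\mathbb R\to[0,\infty)$ be continuous, with $F(0)=0$ and $F=t_k$ on $[0.9\,t_k,\,1.1\,t_k]$ for every $k$. Take

$$f(x)=|x_1+1|+F(x_2),\qquad g(x)=x_1^2-1,\qquad S=[-2,2]\times[0,1].$$

Then $f_*=0$, and the points $(\pm1,0)$ and $(1,t_k)$ are local minimizers.

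This problem satisfies all the hypotheses of [5]. Condition (H1) holds with $h=(2y_1,y_2)$. For feasible $x$, replacing $x_1$ by $\operatorname{sign}x_1$ lowers $f$ by $|x_1|-1\ge g(x)/3$. So (FD) holds with $\mu=1/3$ and $\hat z=(\operatorname{sign}x_1,0)$. We have $\|\nabla g\|=2$ on $g=0$ and $g\le3f$ on $S$, which gives (4.5) with $M=3$.

On the surface $g(y)=0$ we have $\langle\nabla g(y),x-y\rangle=2(y_1x_1-1)$ with $y_1=\pm1$. Hence Steps 3 and 4 have exact solutions, and

$$\varphi(z)=2\max\{|x_1|-1\mid x\in S,\ f(x)\le f(z)\}=2\min\{1,f(z)\}.$$

With exact solutions, the set $\{(1,0),(-1,0)\}$ gives $\eta=\varphi(z)$. It is therefore strictly resolving for all values of the parameters, and (HR) holds.

Now choose

$$\Delta_k=\delta_k=\varepsilon_k=\tau_k=t_k,\qquad \Theta_k=t_k/2 .$$

These numbers satisfy (4.4), and even $\Delta_k\to0$. Start from $x^0=z^0=(1,t_0)$. At $z^k=(1,t_k)$ we have $\zeta_k=2+t_k$. Take $\mathcal A_k=\{z^k\}$. The optimal value in Step 3 is $2+2t_k$, so $u^1=(1+t_{k+1},t_{k+1})$, which has $f(u^1)=\zeta_k$, is a $\delta_k$-solution. Step 4 is solved by $w^1=z^k$, and

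$$\eta_k=t_k=\Theta_k\varphi(z^k)>0 .$$

Thus $\mathcal A_k$ is strictly resolving. From $u^1$, local search may return the local minimizer $z^{k+1}=(1,t_{k+1})$, in agreement with (3.1). In this run $f(z^k)\downarrow2$, although $f_*=0$.

*Example 4.5 (local search going uphill).* In the same problem, take $\Theta_k=1/2$, $\Delta_k=\delta_k=\tau_k=t_k$ and $\varepsilon_k=2t_k$. Use $\mathcal A_k=\{(1,0),(-1,0)\}$ with exact solutions. Both (4.2) and (4.4) hold.

Suppose that (3.1) were required only when $g(x^k)>0$. At $z^k=(-1,0)$, Step 6 gives $x^{k+1}=(-1,0)$, and Step 1 could then return $z^{k+1}=(1,0)$. From there we may take $x^{k+2}=(-2,0)$, and free descent gives $z^{k+2}=(-1,0)$. The values alternate between $0$ and $2$, so the sequence is not minimizing.

## 5. Conclusion

For problem (P) under assumptions (H1) and (FD), we have shown that

- (i) a single pair of points bounds the gap $\varphi$ away from zero above any level $a>f_*$;
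- (ii) this bound and the inequality (3.2) for one iteration prove convergence of the strategy with resolving sets under (4.2), without the hypotheses (4.5);
- (iii) neither the lower bound on the shares nor the descent property of local search can be omitted.

## References

[1] M. El Maghri and H. Sellak, *ε-optimality in reverse convex optimization*, preprint, 2025, arXiv:2506.00638.

[2] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[3] A. S. Strekalovsky, *Global optimality conditions for nonconvex optimization*, J. Global Optim. **12** (1998), no. 4, 415–434.

[4] A. S. Strekalovsky, *Elements of Nonconvex Optimization*, Nauka, Novosibirsk, 2003 (Russian).

[5] A. S. Strekalovsky, *On convergence of a global search strategy for reverse convex problems*, J. Appl. Math. Decis. Sci. **2005** (2005), no. 3, 149–164.

[6] A. S. Strekalovsky, *Minimizing sequences in problems with d.c. constraints*, Zh. Vychisl. Mat. Mat. Fiz. **45** (2005), no. 3, 435–447 (Russian).

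[7] A. S. Strekalovsky, *Minimizing sequences in a constrained DC optimization problem*, Trudy Inst. Mat. Mekh. UrO RAN **29** (2023), no. 3, 185–209 (Russian).

[8] A. S. Strekalovsky and A. A. Kuznetsova, *Convergence of a global search algorithm in the problem of convex maximization on an admissible set*, Russian Math. (Iz. VUZ) **43** (1999), no. 12, 70–77.

[9] A. S. Strekalovsky and I. Tsevendorj, *Testing the ℜ-strategy for a reverse convex problem*, J. Global Optim. **13** (1998), no. 1, 61–74.

[10] A. S. Strekalovsky and T. V. Yakovleva, *On a local and global search involved in nonconvex optimization problems*, Autom. Remote Control **65** (2004), no. 3, 375–387.

[11] I. Tseveendorj, *Reverse convex problems: an approach based on optimality conditions*, J. Appl. Math. Decis. Sci. **2006** (2006), Article ID 29023, 16 pp.

[12] H. Tuy, *Convex programs with an additional reverse convex constraint*, J. Optim. Theory Appl. **52** (1987), no. 3, 463–486.
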